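\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The Minimax Risk of Nonparametric Regression under\\ Huber's $\epsilon$-contamination Model, to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression on a grid in $[0,1]^d$ when each response is, with probability $\epsilon<1/2$, drawn from an arbitrary distribution that may depend on the design point. Earlier work describes the minimax risk up to constant factors. For fixed $\epsilon$, such a description does not show how the risk depends on the sample size. We prove that over H\"older and Sobolev classes of smoothness $\beta$ the risk equals $b^2+\Theta(n^{-2\beta/(2\beta+d)}+b\,n^{-\beta/d})$, where $b$ is the maximal bias of the median. For $L_2$-Sobolev classes and fixed $\epsilon$ we also find the constant in the second term. It is Pinsker's constant at noise variance $1/J$, where $J=1-2(1-\epsilon)b\phi(b)$. The upper bounds use a deconvolved median, whose bias exceeds $b$ by an arbitrarily small fraction of the inverse sample size, and a quadratic shift that compensates for any distortion of the efficient score by the outliers.
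\end{abstract}

\section{Introduction}

Nonparametric regression asks for an estimate of a smooth function $f:[0,1]^d\to\mathbb R$ from noisy values. We work with the fixed design $\{x_1,\dots,x_n\}=\{n^{-1/d},2n^{-1/d},\dots,1\}^d$ and the loss $\|\hat f-f\|^2=\int(\hat f-f)^2$. With standard Gaussian noise and smoothness $\beta$, the minimax risk has order $r^2$, where
\[
r=n^{-\beta/(2\beta+d)}.
\]
For $L_2$-Sobolev balls the constant is known as well \citep{pinsker,nussbaum}.

Data often contain gross errors. In the contamination model of \citet{huber} the responses are independent and
\[
y_i\sim(1-\epsilon)N(f(x_i),1)+\epsilon Q_i,
\]
with arbitrary unknown distributions $Q_1,\dots,Q_n$. The minimax risk over a class $\cF$ is
\[
\cR_n(\cF,\epsilon)=\inf_{\hat f}\ \sup_{f\in\cF,\ Q_1,\dots,Q_n}\E\|\hat f-f\|^2 .
\]
The main theorem of \citet{du} bounds the loss by $C(C_Lr^2+\epsilon^2)$, with probability $0.9$, over H\"older and Sobolev classes. If $\epsilon$ is fixed, the unspecified constant in front of $\epsilon^2$ swamps the statistical rate. The bound then identifies neither the limit of the risk nor the speed at which the limit is approached.

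\paragraph{Our contributions:}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
b=b(\epsilon)=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big),\qquad J=1-2(1-\epsilon)\,b\,\phi(b).
\]
For the H\"older and Sobolev classes of Section~\ref{sec:classes}, in every dimension and uniformly over $0\le\epsilon\le\epsilon_0<1/2$, we prove
\begin{equation}\label{eq:main1}
\cR_n(\cF,\epsilon)-b^2\ \asymp\ n^{-\frac{2\beta}{2\beta+d}}+b\,n^{-\frac\beta d}.
\end{equation}
In particular there is no cross term of order $br$. The estimator does not use $\epsilon$.

For the $L_2$-Sobolev ball of radius $L$ and each fixed $\epsilon\in(0,1/2)$, we prove
\begin{equation}\label{eq:main2}
\cR_n(\cF,\epsilon)=b^2+(1+o(1))\,\mathsf P\,(nJ)^{-\frac{2\beta}{2\beta+d}},\qquad
\mathsf P=\Big(\frac{(2\beta+d)L^2}{d}\Big)^{\frac d{2\beta+d}}\Big(\frac{\beta c_d}{\beta+d}\Big)^{\frac{2\beta}{2\beta+d}} .
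\end{equation}
Here $c_d$ is the volume of the unit ball divided by $(2\pi)^d$, so $\mathsf P$ is Pinsker's constant. To this order, contamination adds $b^2$ to the risk and multiplies the sample size by $J$. At $\epsilon=1/4$, for example, $b\approx0.43$ and $J\approx0.77$. To our knowledge both \eqref{eq:main1} and \eqref{eq:main2} are new.

\subsection{Related work}

The closest work is \citet{du}. We take from it the model and the plan of computing medians in bins and then smoothing. That plan appears earlier in \citet{brown}, who also correct the bias of the medians when the errors share one smooth density. The value $b$, and the pair of indistinguishable location models that forces it, are due to \citet{huber}. \citet{ruck} gives higher-order expansions for the scalar median on shrinking neighborhoods.

Rates up to constant or logarithmic factors are known in several related models. \citet{chen} and \citet{gao} allow contamination of whole observations. \citet{zhao} and \citet{li} allow an adversary to choose which observations to corrupt. \citet{dgkpx} study linear regression with contaminated responses. None of these results separates the risk from its limit.

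For errors with a regular density and no outliers, the role of the Fisher information in Pinsker's bound was shown by \citet{golubev} and \citet{efrom}. Our lower bound combines their idea with Huber's pair, using the van Trees method \citep{gill,belitser}. The main work is the matching upper bound for arbitrary $Q_i$. It borrows deconvolution kernels \citep{stefanski}, cross-fitting \citep{schick}, and the argument of \citet{ghosh} for linearizing a median.

\subsection{Function Classes}\label{sec:classes}

Put $\ell=\lceil\beta\rceil-1$. Below, ``polynomial'' means a polynomial of degree at most $\ell$.

\begin{defn}
For $\beta>0$, the H\"older class $\Lambda(\beta,L,B)$ consists of the functions with $\|f\|_\infty\le B$ whose partial derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.
\end{defn}

\begin{defn}
For $2\le p<\infty$ and an integer $\beta>d/p$, the Sobolev class $\Sigma(\beta,p,L,B)$ consists of the continuous functions with $\|f\|_\infty\le B$ and $\int|D^\beta f|^p\le L^p$. Here $|D^\beta f|^2=\sum_{i_1,\dots,i_\beta}(\partial_{i_1}\cdots\partial_{i_\beta}f)^2$.
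\end{defn}

No boundary conditions are imposed. Some bound such as $B$ is necessary for a finite expected loss, because all responses are outliers with probability $\epsilon^n$.

Throughout, $\cF$ is one of these classes and $\epsilon\le\epsilon_0<1/2$. Positive constants $c,C$ depend only on $\cF$ and $\epsilon_0$, unless a subscript shows further dependence. We set $\alpha=\frac12\min(1,\beta-d/p)$, reading $d/p=0$ for H\"older classes.

\section{Why the Natural Estimators Are Not Enough}

The density
\[
p_\star(z)=(1-\epsilon)\max\{\phi(z-b),\phi(z+b)\}
\]
is an $\epsilon$-contamination of both $N(b,1)$ and $N(-b,1)$. Data of the form $g(x_i)$ plus $p_\star$ noise are therefore compatible with both $f=g-b$ and $f=g+b$. The location score of $p_\star$ is $z-b\sgn z$, and its Fisher information is
\[
2(1-\epsilon)\int_{-b}^\infty z^2\phi(z)\,dz=1-2b\,p_\star(0)=J\in(0,1].
\]
So the best one can hope for is to estimate $g$ efficiently and pay $b^2$ in addition.

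\paragraph{Example I: Smoothed Bin Medians}
Suppose all outliers lie far to the right. The map $u\mapsto\Phi^{-1}(u/(1-\epsilon))$ is strictly convex at $1/2$, so the clipped median of $s$ observations has bias $b+\Theta(1/s)$. For bins no wider than the optimal bandwidth, $1/s$ is at least of order $r^2$, and this bias enters the second term of the risk. The median is also inefficient at $p_\star$.

\paragraph{Example II: The Efficient Score}
An estimator based on $z-b\sgn z$ has the right variance. However, the outliers can give it a bias larger than $b$, which changes even the first term of the risk.

\section{Local Deconvolved Median Estimator}\label{sec:est}

\paragraph{\emph{The deconvolved median}.}
Fix $\eta\in(0,1]$. Lemma~\ref{lem:kernel} supplies an even, signed kernel $\kappa$ such that $\bar\kappa=\kappa*\phi$ is a positive probability density with variance at most $\eta$. Let $\Psi(x)=\int_0^x\kappa$, $B_1=B+b(\epsilon_0)+2$ and $R=3B_1$. Take weights $(w_i)_{i\in I}$ with
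\begin{equation}\label{eq:w}
\sum_iw_i=1,\qquad \tfrac12\le|I|w_i\le2,
\end{equation}
and put $s=1/\sum_iw_i^2\in[|I|/2,|I|]$. For data $(Z_i)_{i\in I}$ define
\begin{equation}\label{eq:T}
T=\int_{-R}^R\Psi\Big(\sqrt s\sum_iw_i\sgn(Z_i-z)\Big)\,dz .
\end{equation}
With $\frac12\sgn$ in place of $\Psi$, this would be the clipped weighted median. Sampling noise approximately convolves $\Psi$ with $\phi$, and our choice of $\kappa$ undoes that convolution.

\paragraph{\emph{The local binning}.}
Cut the unit cube into $K=h^{-d}$ equal \emph{cells}, where $1/h=\lceil n^{1/(2\beta+d)}\rceil$. Then $h^{2\beta}\asymp K/n\asymp r^2$. Fix a large integer $\lambda$ and cut each cell into $\lambda^d$ equal \emph{bins}. Put
\[
\gamma=\lambda^{-\alpha},\qquad \eta=\lambda^{-d-2}.
\]
Split the design into two \emph{halves} according to the parity of the first grid index. A \emph{group} $I$ is the part of one half that lies in one bin, so $|I|\asymp\lambda^{-d}r^{-2}$. Lemma~\ref{lem:approx} gives each group weights that satisfy \eqref{eq:w} and reproduce the mean over the bin of every polynomial.

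\paragraph{Algorithm 1.}
\begin{enumerate}
\item On each cell and for $v=1,2$, let $t_v$ be a least absolute deviations polynomial fit to half $v$, subject to $|t_v(x_i)|\le B_1$ at the fitted points.
\item On each bin and for $v=1,2$, let $I$ be the group from the other half, and compute $T_I$ by \eqref{eq:T} from the residuals $y_i-t_v(x_i)$, $i\in I$. Let $\check f$ be the average of the two functions $t_v+T_I$ on this bin.
\item Output $\tilde f=\Pi\check f$, where $\Pi$ is the $L_2$ projection onto cellwise polynomials.
\end{enumerate}
This takes linear programming, sorting, linear algebra and evaluations of the fixed function $\Psi$. Our main lemma describes a single group.

\begin{lem}\label{lem:main}
Let $Z_i\sim(1-\epsilon)N(\theta_i,1)+\epsilon Q_i$ be independent, with $|\theta_i|\le R-b-2$. Put
\[
\bar\theta=\sum_iw_i\theta_i,\qquad a=\max_i\theta_i-\min_i\theta_i,\qquad G(x)=\frac\epsilon{|I|}\sum_iQ_i\big((-\infty,\theta_i+b+x]\big).
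\]
The following hold for $s\ge s_0(\eta)$.
\begin{itemize}
\item[(a)] If $\mathfrak m$ is the median of $\sum_iw_i\,\mathrm{Law}(Z_i-\theta_i)$, then $(\E|T-\bar\theta-\mathfrak m|^4)^{1/4}\le a+C_\eta/\sqrt s$.
\item[(b)] For every $x\ge0$,
\[
\E T-\bar\theta\le b+C(a^2+\eta/s)-c\min\{G(-x),(x-a)_+\}.
\]
\item[(c)] Let $A\ge1$ and $s\ge s_0(\eta,A)$. If $a\le A/\sqrt s$ and $G(A/\sqrt s)\ge1/(A\sqrt s)$, then the last term in (b) may be replaced by $-c_{\eta,A}/\sqrt s$.
\end{itemize}
\end{lem}

The constants in (b) do not depend on $\eta$. The negative terms show that a bias near $b$ requires almost all outliers to lie to the right of $\theta_i+b$. Since $T$ is odd in the data, the mirror images of (b) and (c) also hold.

\begin{thm}\label{thm:rate}
There is $\lambda_0$ such that Algorithm 1 with $\lambda=\lambda_0$ satisfies, for all large $n$ and all $\epsilon\in[0,\epsilon_0]$,
\[
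\sup_{f\in\cF,\,Q}\E\|\tilde f-f\|^2\le b^2+C\big(n^{-\frac{2\beta}{2\beta+d}}+b\,n^{-\frac\beta d}\big).
\]
\end{thm}

\begin{rem}
We have $b\asymp\epsilon$ and $Cb\,n^{-\beta/d}\le b^2+C^2r^2$. On the classes above, Theorem~\ref{thm:rate} therefore implies the bound $C(C_Lr^2+\epsilon^2)$ of \citet{du}. It also relaxes their conditions $\epsilon\le1/4$ and $\beta-1\ge d/p$. We do not treat their case $p=d=1$. The tuning in their multivariate theorem gives more bins than observations when $d\ge3$, and our proofs use none of their results.
\end{rem}

\section{Post-processing to Attain the Exact Constant}\label{sec:post}

In this section $\cF=\Sigma(\beta,2,L,B)$, so $\beta>d/2$. The level $\epsilon\in(0,1/2)$ is fixed and known, and we take $\epsilon_0=\epsilon$.

The form $\int|D^\beta f|^2$ on the cube has an orthonormal eigenbasis, with eigenvalues $\omega_l^2$. Pinsker's smoother $W$ multiplies the $l$th coefficient by $(1-\mu\omega_l)_+$, where
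\begin{equation}\label{eq:mu}
\mu^{2+d/\beta}=\frac{\beta d\,c_d}{(\beta+d)(2\beta+d)L^2nJ},\qquad\text{so that}\qquad \frac{2\beta+d}d\,\mu^2L^2=\mathsf P\,(nJ)^{-\frac{2\beta}{2\beta+d}}.
\end{equation}
Let $\mathcal C$ be the set of functions whose means on any two cells with centers within distance $H$ differ by at most $b/4$. This set is closed, convex and invariant under adding constants. Since $\cF$ is equicontinuous, we can fix $H>0$ so that $\cF\subset\mathcal C$. Write $u^\circ=u-\int u$ and $v_\star=\int|z|p_\star(z)\,dz$.

\paragraph{Algorithm 2.}
\begin{enumerate}
\item Let $f^\dagger$ be the $L_2$ projection of $\tilde f$ onto $\mathcal C$.
\item Let $y_i'$ be $y_i$ clipped to $[-\log n,\log n]$. On each bin, using all of its design points, set
\begin{gather*}
M=t_1+\mathrm{median}\{y_i'-t_1(x_i)\},\\
D=\mathrm{mean}\{y_i'-M(x_i)\},\qquad V=\mathrm{mean}\{|y_i'-M(x_i)|\}-v_\star .
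\end{gather*}
We regard $M,D,V$ as functions on the cube.
\item Put $\hat g=W(M+D/J)$ and
\[
S=-\big\langle WV/J,\ 2(W-\Id)M+(1+\gamma)WD/J\big\rangle-r\langle V,D\rangle .
\]
\item Output
\[
\hat f=f^\dagger+\varrho\Big\{(\hat g-f^\dagger)^\circ+\frac S{2b}\Big\},\qquad
\varrho=\min\Big\{1,\frac{r^2\log n}{\|(\hat g-f^\dagger)^\circ\|^2+|S|}\Big\}.
\]
\end{enumerate}

The function $\hat g$ is efficient at $p_\star$, and we use only its shape. The overall level comes from the deconvolved medians. In the hard cases that level is off by nearly $\pm b$, so adding $S/(2b)$ changes the loss by about $\pm S$. We do not know the sign. However, $V$ equals $\pm D$ up to centered noise, with the same sign. This allows $S$ to cancel the extra loss that the outliers cause through $D$.

\begin{thm}\label{thm:const}
For every $\lambda\ge\lambda_0$, Algorithm 2 satisfies
\[
\limsup_{n\to\infty}\ n^{\frac{2\beta}{2\beta+d}}\Big(\sup_{f\in\cF,\,Q}\E\|\hat f-f\|^2-b^2\Big)\le\mathsf P\,J^{-\frac{2\beta}{2\beta+d}}+C\lambda^{-\alpha}.
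\]
Hence the last term disappears if $\lambda\to\infty$ sufficiently slowly with $n$.
\end{thm}

\begin{rem}
Here $J$ is the information of the density that produces the maximal bias. It is not the least Fisher information from Huber's minimax variance theorem. We do not determine the second-order constant for H\"older classes, for $p>2$, or when $\epsilon\to0$ with $n$.
\end{rem}

\section{Minimax lower bounds}

The following two theorems complete \eqref{eq:main1} and \eqref{eq:main2}. The condition on $B$ leaves room in the class for functions near the constants $\pm b$.

\begin{thm}\label{thm:low1}
If $B>b(\epsilon_0)$, then for all large $n$ and all $\epsilon\in[0,\epsilon_0]$,
\[
\cR_n(\cF,\epsilon)\ge b^2+c\big(n^{-\frac{2\beta}{2\beta+d}}+b\,n^{-\frac\beta d}\big).
\]
\end{thm}

\begin{thm}\label{thm:low2}
For fixed $\epsilon\in(0,1/2)$ and $B>b$,
\[
\cR_n(\Sigma(\beta,2,L,B),\epsilon)\ge b^2+(1-o(1))\,\mathsf P\,(nJ)^{-\frac{2\beta}{2\beta+d}}.
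\]
\end{thm}

\begin{rem}
For fixed $\epsilon>0$ the second term changes form at $\beta=d/2$. Below that value it is governed by the behavior of $f$ between design points, which without contamination contributes only $n^{-2\beta/d}$.
\end{rem}

\appendix
\section{Proofs}

Throughout, $\lambda$ is fixed and $n$ is large depending on $\lambda$. Constants without a subscript never depend on $\lambda$ or $\eta$. Cells are indexed by $k$, and $\av$ denotes the average over cells. Since $\Phi(b)-\frac12\ge\epsilon/2$, we have $\epsilon\le b$.

For a function $G$ as in Lemma~\ref{lem:main}, put $\delta(G)=\max\{x\ge0:G(-x)\ge x\}$. Monotonicity and right continuity show that the maximum exists and that $\delta=\delta(G)$ satisfies
\begin{equation}\label{eq:delta}
\delta\le\epsilon,\qquad G(-\delta)\ge\delta,\qquad G(-x)\le\delta\quad\text{for }x>\delta .
\end{equation}

\subsection{Useful Lemmas}

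\begin{lem}\label{lem:kernel}
For $\eta\in(0,1]$ there is a smooth even $\kappa$ such that $\bar\kappa=\kappa*\phi$ is a strictly positive probability density of variance at most $\eta$. Moreover, $\kappa$ and its first three derivatives are bounded in absolute value by $C_\eta(1+x^2)^{-2}$, and $x^4\kappa(x)$ has a positive limit as $|x|\to\infty$.
\end{lem}

\begin{proof}
Square the Fourier transform of an even smooth bump, then normalize and rescale. This gives an even Schwartz density with variance at most $\eta/2$ and compactly supported Fourier transform. Dividing that transform by the transform of $\phi$ shows that the density equals $\kappa_1*\phi$ for an even Schwartz function $\kappa_1$. The density $\kappa_0(x)=\frac2\pi(1+x^2)^{-2}$ has variance one. Take $\kappa=(1-\eta/4)\kappa_1+(\eta/4)\kappa_0$.
\end{proof}

For H\"older classes put $L_k=L$. For Sobolev classes let $L_k^p$ be the mean of $|D^\beta f|^p$ on cell $k$. Put $r_k=r(1+L_k)$. Since $p\ge2$ and $\beta>d/p$,
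\[
\av L_k^2\le L^2,\qquad \av r_k^2\le Cr^2,\qquad \max_kr_k\to0\quad\text{uniformly over }\cF.
\]

\begin{lem}\label{lem:approx}
On cell $k$ there is a polynomial $p_k$ such that $|f-p_k|\le C_0r_k$ and $f-p_k$ has oscillation at most $C\gamma r_k$ on each bin. Each group has weights, not depending on $f$, that satisfy \eqref{eq:w}, reproduce the bin mean of every polynomial, and reproduce the bin mean of $f$ to within $C_\lambda L_kn^{-\beta/d}$.
\end{lem}

\begin{proof}
Rescale the cell to the unit cube. Taylor's theorem, or Poincar\'e's inequality and the embedding $W^{\beta,p}\subset C^\alpha$, gives a polynomial within $Ch^\beta L_k$ of $f$ in $C^\alpha$ norm. This proves the first claim.

Cut the bin into equal cubes with sides between $N_0$ and $2N_0$ grid steps. On one such cube, the empirical inner product of the group on polynomials differs from the normalized Lebesgue inner product by $O(1/N_0)$. The polynomial that represents the Lebesgue mean in the empirical inner product is therefore $1+O(1/N_0)$. Use its values as relative weights, and give the cubes equal total weight. For a large constant $N_0$ this gives \eqref{eq:w} and exactness on polynomials. The error bound follows by approximating $f$ by a polynomial on each small cube, as above, and averaging.
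\end{proof}

\begin{lem}\label{lem:proj}
On a cell with normalized Lebesgue measure, $|v|\le1$ implies $\|\Pi v\|^2\le1-c(1-|\int v|)$.
\end{lem}

\begin{proof}
Rescale to the unit cube, assume $\int v\ge0$, and put $\Delta=1-\int v=\|1-v\|_1$. Since $\Pi$ is bounded from $L_1$ to $L_2$,
\[
\|\Pi v\|^2=1-2\Delta+\|\Pi(1-v)\|^2\le1-2\Delta+C\Delta^2 .
\]
This settles the case $\Delta\le1/C$. The set of $v$ with $1/C\le\Delta\le1$ is weakly compact, and $\|\Pi v\|$ is weakly continuous. Equality $\|\Pi v\|=1$ would make $v$ a polynomial of modulus one, hence the constant $\pm1$. These constants are not in the set, so the maximum over it is below one.
\end{proof}

The next lemma is the upper half of Weyl's law, followed by Pinsker's calculation.

\begin{lem}\label{lem:weyl}
In the setting of Section~\ref{sec:post}, $\tr W\le CK$. If $\int|D^\beta g|^2\le L^2$, then
\[
\|(\Id-W)g\|^2+\frac{\tr W^2}{nJ}\le(1+o(1))\,\mathsf P\,(nJ)^{-\frac{2\beta}{2\beta+d}}.
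\]
\end{lem}

\begin{proof}
We first show that $N(t)=\#\{l:\omega_l\le t\}\le(c_d+o(1))t^{d/\beta}$. Fix small $\iota,\rho,\iota'>0$. Take a smooth cutoff $0\le\varphi\le1$ that vanishes near the boundary and equals one outside the boundary layer of width $\iota'$. Cover the layer by grid cubes of side $1/\lceil t^{1/\beta}/\rho\rceil$. Consider the functions $u$ that are orthogonal to polynomials on each of these cubes, and for which the Fourier coefficients of $\varphi u$ with $|2\pi l|^\beta\le(1+\iota)t$ vanish.

By Poincar\'e's inequality, $D^ju$ has norm at most $C(\rho t^{-1/\beta})^{\beta-j}\|D^\beta u\|$ on the layer, for $j<\beta$. Hence $\|D^\beta(\varphi u)\|\le(1+o(1))\|D^\beta u\|$, and
\[
\|u\|\le\|\varphi u\|+\|(1-\varphi)u\|\le\Big\{\frac{1+o(1)}{1+\iota}+C\rho^\beta\Big\}\frac{\|D^\beta u\|}t .
\]
For small $\rho$ the expression in braces is below one. Then $N(t)$ is at most the number of constraints, which is at most $\{c_d(1+\iota)^{d/\beta}+C\iota'\rho^{-d}+o(1)\}t^{d/\beta}$. Let $\iota'\to0$ and then $\iota\to0$.

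It follows that $\tr W\le N(1/\mu)\le CK$. By \eqref{eq:mu},
\[
\tr W^2=\int_0^12(1-x)N(x/\mu)\,dx\le(1+o(1))\,nJ\,\frac{2\beta}d\,\mu^2L^2 .
\]
Finally, $\|(\Id-W)g\|^2\le\mu^2L^2$.
\end{proof}

We now control the preliminary fits. Let $A_k$ be the largest oscillation of $f-t_1$ or $f-t_2$ on a bin of cell $k$, and put $a_k=(\E A_k^4)^{1/4}$. For large $n$ the constraint in Algorithm 1 implies $|t_v|\le2B_1$ on the whole cell. So $a_k\le C$ and $|f-t_v|\le R-b-2$. For a group $I$ put
\[
G_I^\pm(x)=\frac\epsilon{|I|}\sum_{i\in I}Q_i\{y:\pm(y-f(x_i))\le b+x\},\qquad \delta_I^\pm=\delta(G_I^\pm).
\]
Let $\Gamma_k^\pm$ be the average of $(\delta_I^\pm-a_k)_+$ over the $2\lambda^d$ groups of cell $k$.

\begin{lem}\label{lem:pilot}
For $\lambda\ge\lambda_0$ and either sign, $a_k\le C\gamma\big(r_k+\min\{(\epsilon\Gamma_k^\pm)^{1/2},\lambda^d\Gamma_k^\pm\}\big)$.
\end{lem}

\begin{proof}
By symmetry, take the plus sign. For $x\in(0,1]$ let $\pi(x)$ be the fraction of groups in the cell with $\delta_I^+\ge x$. The polynomial $t_0=p_k+b-C_0r_k-x$ is feasible, and $-2C_0r_k-x\le t_0-f-b\le-x$. Let $F_i$ be the distribution function of $y_i$. By \eqref{eq:delta}, the mean of $|2F_i(t_0(x_i))-1|$ over either half of the cell is at most
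\[
\sigma=C\{r_k+x+\epsilon\pi(x)\}.
\]
Let $\rho(t)$ be the mean of $|y_i-t(x_i)|-|y_i-t_0(x_i)|$ over that half. Each $F_i$ increases at rate at least $c$ on $[-B_1,B_1]$, and the empirical and supremum norms are equivalent on polynomials. So, for feasible $t$,
\[
\E\rho(t)\ge c\|t-t_0\|_\infty^2-\sigma\|t-t_0\|_\infty .
\]
The half has of order $r^{-2}$ points in the cell. By symmetrization and contraction, the supremum of $|\rho-\E\rho|$ over $\|t-t_0\|_\infty\le z$ has mean at most $Czr$. It has bounded differences $Czr^2$. If $\|t_v-t_0\|_\infty\ge z$, convexity gives a feasible $t$ at distance $z$ from $t_0$ with $\rho(t)\le0$. Hence
\[
\Prob(\|t_v-t_0\|_\infty\ge z)\le e^{-cz^2/r^2}\qquad\text{for }z\ge C\sigma .
\]
The oscillation of a polynomial on a bin is at most $C/\lambda$ times its supremum norm on the cell. With Lemma~\ref{lem:approx} we get $a_k\le C\gamma\{r_k+x+\epsilon\pi(x)\}$. This extends to $x>1$, because $\pi(1)=0$.

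For $x=a_k+r+(\epsilon\Gamma_k^+)^{1/2}$, Markov's inequality gives $\epsilon\pi(x)\le(\epsilon\Gamma_k^+)^{1/2}$. For $x=a_k+r+2\lambda^d\Gamma_k^+$ we have $\pi(x)=0$. In both cases the term $C\gamma a_k$ can be absorbed on the left once $\lambda$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

For $\tau\in[0,1]$ put
\[
F_i^\tau(z)=(1-\epsilon)\Phi(z-\theta_i)+\tau\epsilon Q_i((-\infty,z]),\qquad F^\tau=\sum_iw_iF_i^\tau .
\]
Thus $\tau=1$ describes the data, while $\tau=0$ sends all outliers to $+\infty$. On $[-R,R]$ we have $c\le(F^0)'\le1$, and $F^1-F^0$ is nonnegative and nondecreasing.

Let $X^\tau(z)=\sqrt s\sum_iw_i\varsigma_i$, with independent signs satisfying $\Prob(\varsigma_i=-1)=F_i^\tau(z)$. Its mean is $m^\tau(z)=\sqrt s(1-2F^\tau(z))$, and $X^\tau-m^\tau$ is $1$-sub-Gaussian. We have $\E T=\int_{-R}^R\E\Psi(X^1(z))\,dz$.

Define the clipped quantile $q^\tau(u)=-R+\mathrm{Leb}\{z\in[-R,R]:F^\tau(z)<u\}$. Let $\bar\Psi=\Psi*\phi$ and $U=\frac12+Y/(2\sqrt s)$, where $Y$ has density $\bar\kappa$. Fubini's theorem gives
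\begin{equation}\label{eq:fubini}
\int_{-R}^R\bar\Psi(m^\tau(z))\,dz=\E q^\tau(U).
\end{equation}

\paragraph{Step 1: part (a).}
The median $q=q^1(1/2)$ lies in $[\min\theta_i-b,\max\theta_i+b]$, and $|q-\bar\theta-\mathfrak m|\le a$. The mean $m^1(z)$ has the sign of $q-z$ and modulus at least $c\sqrt s|q-z|$. Also $|\Psi(x)-\frac12\sgn x|\le C_\eta(1+|x|)^{-3}$. So $\Psi(X^1(z))-\frac12\sgn(q-z)$ has $L^4$ norm at most $C_\eta(1+\sqrt s|q-z|)^{-3}$. Since $q=\int_{-R}^R\frac12\sgn(q-z)\,dz$, Minkowski's inequality gives
\begin{equation}\label{eq:crude}
(\E|T-q|^4)^{1/4}\le C_\eta/\sqrt s .
\end{equation}

\paragraph{Step 2: quantiles.}
By Taylor's formula, $|F^0-(1-\epsilon)\Phi(\cdot-\bar\theta)|\le a^2$. The clipped quantile of the second function is bounded, Lipschitz, and smooth near $1/2$. Therefore, for all real $x$,
\[
q^0(\tfrac12+x)=\bar\theta+b+x/p_\star(0)+O(a^2+x^2).
\]
Put $z_0=q^0(1/2)$. Then $|z_0-\theta_i-b|\le a$ for all $i$, and
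\begin{equation}\label{eq:q0}
z_0\le\bar\theta+b+Ca^2,\qquad \E q^0(U)\le\bar\theta+b+C(a^2+\eta/s).
\end{equation}
We always have $q^1\le q^0$. For all real $x$ and $u\in[\frac12,\frac12+c]$ we claim that
\begin{equation}\label{eq:gain}
q^0(u)-q^1(u)\ge\min\{G(x)/2,\ (u-\tfrac12-a-x)_+\}.
\end{equation}
Suppose the right side $\Delta$ is positive, and put $z=q^0(u)-\Delta\in[-R,R]$. Since $q^0(u)\ge z_0+u-\frac12$, we get $z\ge z_0+a+x\ge\theta_i+b+x$ for all $i$. Hence $F^1(z)\ge F^0(z)+G(x)/2\ge u$, which proves the claim.

\paragraph{Step 3: outliers at infinity.}
Fix $z$ and put $m=m^0(z)$. Then $|F_i^0(z)-\frac12|\le\rho:=a+|m|/\sqrt s$. Replace the centered summands of $X^0(z)$, one at a time, by independent $N(0,sw_i^2)$ variables. In each replacement the second moments differ by $O(\rho^2/s)$ and the third moments by $O(\rho s^{-3/2})$. The fourth moments are $O(s^{-2})$.

The derivatives $\Psi'',\Psi''',\Psi''''$ at $m+y$ are bounded by $C_\eta(1+m^2)^{-2}(1+y^2)^2$, and the centered hybrid sums have bounded moments. Taylor's formula gives
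\[
|\E\Psi(X^0(z))-\bar\Psi(m)|\le C_\eta\frac{\rho^2+1/s}{(1+m^2)^2}\le C_\eta\frac{a^2+1/s}{1+m^2}.
\]
Because $|(m^0)'|\ge c\sqrt s$, the integral of this error over $z$ is at most $C_\eta s^{-1/2}(a^2+1/s)$. For large $s$, \eqref{eq:fubini} and \eqref{eq:q0} now yield
\begin{equation}\label{eq:tau0}
\int_{-R}^R\E\Psi(X^0(z))\,dz\le\bar\theta+b+C(a^2+\eta/s).
\end{equation}

\paragraph{Step 4: monotonicity in the mean.}
Put $\delta=\delta(G)$, and suppose that $a,\delta\le c_1$ for a small $c_1=c_1(\eta)$. Let $X_i^\tau$ be $X^\tau$ with $\varsigma_i$ replaced by an independent uniform variable on $[-1,1]$. We claim that, for large $s$ and all $i,\tau,z$,
\begin{equation}\label{eq:pos}
\E\kappa(X_i^\tau(z))\ge\tfrac12\bar\kappa(m^\tau(z)).
\end{equation}
As $|m|\to\infty$, $m^4\E\kappa(m+Y')$ tends to $\lim x^4\kappa(x)>0$, uniformly over variables $Y'$ with a common sub-Gaussian tail bound. This applies to both sides of \eqref{eq:pos}. So \eqref{eq:pos} holds when $|m^\tau|$ exceeds some $m_1(\eta)$.

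Now let $|m^\tau|\le m_1$, so that $|F^\tau(z)-\frac12|\le c_1$ for large $s$. If $z<z_0-a-\delta$, then $(F^1-F^0)(z)\le2\delta$ by \eqref{eq:delta}. Otherwise $F^0(z)\ge\frac12-a-\delta$. In both cases $(F^\tau-F^0)(z)\le3c_1$, and hence $\sum_iw_i|F_i^\tau(z)-\frac12|\le Cc_1$. Thus $X^\tau(z)$ has variance $1-O(c_1)$. Since $\kappa$ is Lipschitz and of bounded variation, the Berry--Esseen theorem gives
\[
|\E\kappa(X_i^\tau)-\bar\kappa(m^\tau)|\le C_\eta(c_1+s^{-1/2}).
\]
The function $\bar\kappa$ has a positive minimum on $[-m_1,m_1]$, so \eqref{eq:pos} follows for small $c_1$.

The expectation $\E\Psi(X^\tau)$ is multilinear in the $F_i^\tau$. Therefore
\[
\frac d{d\tau}\E\Psi(X^\tau)=-2\sqrt s\sum_iw_i\,\epsilon Q_i((-\infty,z])\,\E\kappa(X_i^\tau)\le\frac12\frac d{d\tau}\bar\Psi(m^\tau).
\]
Integrating in $\tau$ and $z$, and using \eqref{eq:fubini} and \eqref{eq:tau0}, we obtain
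\[
\E T\le\bar\theta+b+C(a^2+\eta/s)-\tfrac12\E[q^0(U)-q^1(U)].
\]
For (b), apply \eqref{eq:gain} at $-x$ on the event $U\in[\frac12,\frac12+c]$, which has probability at least $1/4$. For (c), apply it at $A/\sqrt s$ on the event $Y\in[6A,8A]$, whose probability is positive and does not depend on $s$.

\paragraph{Step 5: the remaining case.}
Suppose $\max(a,\delta)>c_1$. Apply \eqref{eq:gain} with $u=\frac12$, at $-x$ and at $-\delta$, and average. With \eqref{eq:crude} and \eqref{eq:q0} this gives
\[
\E T\le\bar\theta+b+Ca^2-\tfrac14\min\{G(-x),(x-a)_+\}-\tfrac14(\delta-a)_++C_\eta/\sqrt s .
\]
For large $s$ the last term is at most $a^2+\frac14(\delta-a)_+$, which proves (b). Under the hypotheses of (c) we have $\delta-a\ge c_1/2$, and (b) with $x=\delta$ implies (c). \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $u=\E\check f-f$, let $u_k$ be its mean on cell $k$, and let $P$ denote averaging over bins. Each group is independent of the fit $t_v$ used for it. So Lemma~\ref{lem:main} applies conditionally on $t_v$, with $\theta_i=(f-t_v)(x_i)$, $a\le A_k$ and $G=G_I^+$. The median $\mathfrak m$ does not depend on $t_v$. By part (a) and the definition of $A_k$, at every point of cell $k$,
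\begin{equation}\label{eq:noise}
(\E|\check f-f-u|^4)^{1/4}\le Ca_k+C_\lambda r,\qquad |u-Pu|\le a_k .
\end{equation}
Let $u_I$ be the expected bin mean of $t_v+T_I-f$. We have $\eta/s\le C\gamma^2r^2$. Part (b), its mirror image and Lemma~\ref{lem:approx} show that
\[
b_k=b+C(a_k^2+\gamma^2r^2)+C_\lambda L_kn^{-\beta/d}
\]
satisfies, for all $x\ge0$,
\begin{equation}\label{eq:group}
b_k\mp u_I\ge c\,\E\min\{G_I^\pm(-x),(x-A_k)_+\}.
\end{equation}
Take $x=\delta_I^\pm$, apply Jensen's inequality, and average over groups. This gives
\begin{equation}\label{eq:cell}
|Pu|\le b_k\ \text{ on cell }k,\qquad b_k\mp u_k\ge c\,\Gamma_k^\pm .
\end{equation}
Put $\Delta_k=b_k-|u_k|\ge0$. Lemma~\ref{lem:pilot}, with the sign of $u_k$, yields
\begin{equation}\label{eq:ak}
a_k^2\le C\gamma^2(r_k^2+b\Delta_k).
\end{equation}

Work on cell $k$, with the normalized norm $\|\cdot\|_k$. Lemma~\ref{lem:proj} gives $\|\Pi Pu\|_k^2\le b_k^2-cb_k\Delta_k$. We also have $\|\Pi Pu-u_k\|_k^2\le b_k^2-u_k^2\le2b_k\Delta_k$. Since $u-Pu$ has mean zero,
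\[
\|\Pi u\|_k^2\le\|\Pi Pu\|_k^2+2a_k\sqrt{2b_k\Delta_k}+a_k^2\le b_k^2-cb\Delta_k+Ca_k^2 .
\]
Next, $b_k^2\le b^2+Ca_k^2+C_\lambda(r_k^2+bL_kn^{-\beta/d})$. Add the variance, bounded by \eqref{eq:noise}, and $\|f-\Pi f\|_k^2\le Cr_k^2$. The total coefficient of $a_k^2$ does not depend on $\lambda$. By \eqref{eq:ak}, after enlarging $\lambda_0$, every $\lambda\ge\lambda_0$ gives
\begin{equation}\label{eq:base}
\E\|\tilde f-f\|_k^2\le b^2-cb\Delta_k+C_\lambda\big(r_k^2+bL_kn^{-\beta/d}\big).
\end{equation}
Averaging over cells proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:const}}

It suffices to treat an arbitrary sequence of pairs $(f,Q)$ indexed by $n$. Since $\beta>d/2$, both $Kr^2$ and $n^{-\beta/d}/r^2$ are bounded by negative powers of $n$. Put
\[
\cG=\av\Delta_k+\E\|\tilde f-f^\dagger\|^2 .
\]
Because $f\in\mathcal C$, the projection inequality and \eqref{eq:base} give
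\begin{equation}\label{eq:dagger}
\E\|f^\dagger-f\|^2\le b^2-c\cG+C_\lambda r^2 .
\end{equation}
Let $v=f^\dagger-f$. Its cell means $v_k$ differ by at most $b/2$ on cells within distance $H$. Let $\chi\in\{-1,1\}$ equal the sign of $u_k$ on cell $k$.

\paragraph{Step 1: the case $\cG\ge r^2\log^2n$.}
By \eqref{eq:cell}, $\|Pu-b_k\chi\|_k^2\le2b_k\Delta_k$. Together with \eqref{eq:noise}, \eqref{eq:ak} and the definitions of $b_k$ and $\cG$, this yields $\E\|v-b\chi\|^2\le C_\lambda(\cG+r^2)$.

We claim that $\|v^\circ\|\le C\|v-b\chi\|$. If all $v_k\ge0$, then $\|v-b\|\le\|v-b\chi\|$, and the case of all $v_k\le0$ is the same. Otherwise two adjacent cells have means of opposite signs. Then $|v_k|\le b/2$ on all cells within distance $H$ of both, and these cells have total volume at least $c$. So $\|v-b\chi\|\ge c$, while $\|v\|\le\|v-b\chi\|+b$. This proves the claim.

The difference $\hat f-f^\dagger$ is a centered function of norm at most $r\sqrt{\log n}$ plus a constant of size at most $Cr^2\log n$. By \eqref{eq:dagger}, for large $n$,
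\[
\E\|\hat f-f\|^2\le b^2-c\cG+C_\lambda r\sqrt{\cG\log n}+C_\lambda r^2\log n\le b^2 .
\]
From now on assume $\cG<r^2\log^2n$.

\paragraph{Step 2: the outliers lie on one side.}
We have $\max_k\Delta_k\le K\cG\to0$, so $|u_k|\ge b-o(1)$ for all $k$. Suppose $u_k$ had opposite signs on two adjacent cells. On one of them we would have $|u_k-\E v_k|\ge b/2$. This forces $\cG\ge c/K$, a contradiction. Hence $\chi$ is constant.

Negating the data fixes $V$ and negates $f^\dagger,M,D,S$ and $\hat f$, up to the choice of minimizers, which plays no role. So we may assume $\chi=1$. Put $g=f+b$ and drop the superscript $+$.

Now $\Gamma_k\le C\Delta_k$ and $\av\Delta_k^2\le K\cG^2\le r^2n^{-c}$. Let $\delta_k$ be the largest $\delta_I$ in cell $k$, so that $\delta_k\le a_k+2\lambda^d\Gamma_k$. Lemma~\ref{lem:pilot} gives
\begin{equation}\label{eq:small}
\av(a_k^2+\delta_k^2)\le(C\gamma^2+o(1))r^2,\qquad \max_k(a_k+\delta_k)\to0 .
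\end{equation}
The numbers $b_k-u_I$ are nonnegative and average to $\Delta_k$ over the cell. Since $\Prob(A_k\le\frac12)\ge\frac12$, inequality \eqref{eq:group} with $x=1$ gives
\begin{equation}\label{eq:far}
G_I(-1)\le C_\lambda\Delta_k .
\end{equation}

Fix $A\ge1$ and consider the groups with $G_I(A/\sqrt s)\ge1/(A\sqrt s)$, where $s$ is the group's own value. Those with $a_k>A/(2\sqrt s)$ form a fraction at most $C_\lambda/A^2$ of all groups. For the others $\Prob(A_k\le A/\sqrt s)\ge\frac12$, so Lemma~\ref{lem:main}(b,c) gives $b_k-u_I\ge c_{\lambda,A}r$. They therefore form a fraction $O(\cG/r)=o(1)$.

Letting $A=A_n\to\infty$ slowly, we find that all but a fraction $o(1)$ of the bins are \emph{regular}, meaning that both of their groups satisfy $G_I(A_n/\sqrt s)<1/(A_n\sqrt s)$.

\paragraph{Step 3: linearization.}
Put $e_i=y_i'-g(x_i)$. Put $e_i^0=y_i-g(x_i)$ if $y_i$ comes from the Gaussian component, and $e_i^0=+\infty$ otherwise. The $e_i^0$ are i.i.d., and their density on $(-\infty,0)$ is $p_\star$. With $z_-=\max(-z,0)$, define
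\[
\xi(z)=\frac{\sgn z}{2p_\star(0)},\qquad \zeta(z)=2z_--v_\star+\xi(z).
\]
Both functions are constant on $(0,\infty]$. So $\xi_i=\xi(e_i^0)$ and $\zeta_i=\zeta(e_i^0)$ have the same joint law as under $p_\star$. In particular they are centered.

A bar now denotes the function equal, on each bin, to the unweighted average over the design points of that bin. We claim that
\begin{equation}\label{eq:lin}
M=g+\bar\xi+R_1,\qquad V-D=\bar\zeta+R_2,\qquad D=\bar e-\bar\xi+R_3,
\end{equation}
with $\E\|R_l\|^2\le(C\gamma^2+o(1))r^2$ for $l=1,2,3$. Clipping of a Gaussian observation has probability at most $e^{-c\log^2n}$. It changes the moments below by $O(n^{-10})$, and we suppress this error.

On one bin let $m$ be the sample median of the $e_i$, and let $\delta\le\delta_k$ be the larger of its two values $\delta_I$. Then $|M-g-m|\le A_k$. Consequently
\[
D=\bar e-m+O(A_k),\qquad V-D=2\,\overline{(e-m)_-}-v_\star+O(A_k).
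\]
For $C\delta<x\le1$, the average distribution function of the $e_i$ is at least $\frac12+cx$ at $x$ and, by \eqref{eq:delta}, at most $\frac12-cx$ at $-x$. Hoeffding's inequality and $|m|\le2\log n$ give
\begin{equation}\label{eq:m4}
(\E m^4)^{1/4}\le C\delta+C_\lambda r .
\end{equation}
Write $2\,\overline{(e-m)_-}=2\,\overline{e_-}+m+m'$. Then $|m'|\le|m|$, and also
\[
|m'|\le|m|\Big(\big|2\,\overline{\one\{e<0\}}-1\big|+2\,\overline{\one\{|e|\le|m|\}}\Big).
\]

On a regular bin $\delta=o(r)$. For fixed $x$, the fraction of its points that are outliers with $e_i\le xr$ has mean $o(r)$. The fraction with $e_i^0$ between $0$ and $xr$ has variance $O(r^3)$. Thus
\[
\overline{\one\{e\le xr\}}=\tfrac12+p_\star(0)(xr-\bar\xi)+o_{\Prob}(r),
\]
uniformly over regular bins. By monotonicity this holds uniformly for bounded $x$. Since $\bar\xi/r$ is tight, both $m-\bar\xi$ and $m'$ are $o_{\Prob}(r)$. By \eqref{eq:m4} they are $o(r)$ in $L^2$. On the other bins their $L^2$ norms are at most $C\delta_k+C_\lambda r$, and those bins form a fraction $o(1)$.

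It remains to compare $\overline{e_-}$ with $\overline{e^0_-}$. The difference comes from the outliers, and
\[
(e_i)_-\le\delta+\one\{e_i<-\delta\}+2\log n\,\one\{e_i\le-1\}.
\]
An average of $N$ independent indicators has $L^2$ norm at most its mean plus $1/N$. By \eqref{eq:delta} and \eqref{eq:far}, the difference has $L^2$ norm at most $2\delta_k+C_\lambda(\Delta_k+r^2)\log n$. Squaring these bounds, averaging over bins and using \eqref{eq:small} proves \eqref{eq:lin}.

\paragraph{Step 4: the cancellation.}
Call a random variable \emph{negligible}, and denote it by $\mathcal N$, if its expected modulus is at most $(C\gamma+o(1))r^2$. Put $X=WD/J$ and $Y=W(V-D)/J$. Expanding the definitions gives the identity
\begin{equation}\label{eq:id}
\begin{split}
\|\hat g-g\|^2+S={}&\|WM-g\|^2-2\langle Y,(W-\Id)M\rangle+\langle X,\,2(M-g)-(1+\gamma)Y\rangle\\
&-\gamma\|X\|^2-r\langle V,D\rangle .
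\end{split}
\end{equation}

Let bin $j$ have indicator $\one_j$ and $n_j$ design points. Then $n_j=(1+o(1))n\|\one_j\|^2$. For $l=1,2$ put
\[
\tau_l=\sum_j\frac{\langle\one_j,W^l\one_j\rangle}{n_j}\le(1+o(1))\frac{\tr W^l}n\le Cr^2 .
\]
We use two facts about independent centered pairs $(U_i,U_i')$ with fourth moments $O(\log^4n)$.

First, $\langle\bar U,W^l\bar U'\rangle$ is a bilinear form whose squared coefficients sum to at most $C\tr W^2/n^2\le Cr^4/K$. Its variance is therefore $o(r^4)$, and it differs negligibly from its mean. That mean is the sum defining $\tau_l$, with the $j$th term multiplied by the average covariance in bin $j$.

Second, $\E\langle\varphi,\bar U\rangle^2\le C\|\varphi\|^2\max_i\E U_i^2/n$ for deterministic $\varphi$.

The quantities $\|(\Id-W)g\|^2$, $\E\|W\bar\xi\|^2$ and $\E\|W\bar\zeta\|^2$ are at most $Cr^2$, with $C$ independent of $\lambda$. Write $\E_\star$ for expectation under $p_\star$. The two facts, \eqref{eq:lin} and Cauchy--Schwarz give
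\begin{align}
\|WM-g\|^2&=\|(\Id-W)g\|^2+\tau_2\E_\star\xi^2+\mathcal N,\label{eq:t1}\\
-2\langle Y,(W-\Id)M\rangle&=\frac2J(\tau_1-\tau_2)\E_\star\zeta\xi+\mathcal N.\label{eq:t2}
\end{align}

For the third term of \eqref{eq:id}, put $Z=2\bar\xi-(1+\gamma)W\bar\zeta/J$ and $\nu_i=\E e_i$. Since $(\|R_1\|^2+\|R_2\|^2)/\gamma$ is negligible, the term is at most $\langle X,Z\rangle+\frac\gamma4\|X\|^2+\mathcal N$. Moreover,
\begin{equation}\label{eq:XZ}
J\langle X,Z\rangle=\langle\bar e-\bar\nu-\bar\xi,WZ\rangle+\langle W\bar\nu,Z\rangle+\langle R_3,WZ\rangle .
\end{equation}
The last term is negligible. The middle term equals $\|W\bar\nu\|Z'$ with $\E Z'^2\le C/n$. We have $\|W\bar\nu\|\le\|X\|+\|D-\bar\nu\|$ and $\E\|D-\bar\nu\|^2\le C_\lambda r^2\log^2n$. So the middle term is at most $J\frac\gamma4\|X\|^2+\mathcal N$.

For the first term, note that $\xi_i-\xi(\infty)$ and $\zeta_i-\zeta(\infty)$ vanish unless $e_i^0\le0$. On that event $e_i=e_i^0$. Put $\psi(z)=z-\xi(z)$. Since $p_\star$ has mean zero, we obtain, whatever $Q_i$ is,
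\[
\E(e_i-\xi_i)\xi_i=\E_\star\psi\xi+\xi(\infty)\nu_i,\qquad \E(e_i-\xi_i)\zeta_i=\E_\star\psi\zeta+\zeta(\infty)\nu_i .
\]
The terms in $\nu_i$ change the mean of the first term of \eqref{eq:XZ}, divided by $J$, by at most
\[
\frac Cn\sum_j|\bar\nu_j|\le C_\lambda r^2\|\bar\nu\|\le\frac r4\|D\|^2+\mathcal N .
\]
Hence the third term of \eqref{eq:id} is at most
\begin{equation}\label{eq:t3}
\frac{2\tau_1}J\E_\star\psi\xi-\frac{\tau_2}{J^2}\E_\star\psi\zeta+\frac\gamma2\|X\|^2+\frac r4\|D\|^2+\mathcal N .
\end{equation}
Finally, $-r\langle V,D\rangle\le-\frac r2\|D\|^2+\frac r2\|V-D\|^2=-\frac r2\|D\|^2+\mathcal N$.

The function $\zeta+\psi=|z|-v_\star$ is even, while $\xi$ and $\psi$ are odd. So $\E_\star\zeta\xi=-\E_\star\psi\xi$ and $\E_\star\psi\zeta=-\E_\star\psi^2$. When we add \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3}, the terms in $\tau_1$ cancel. Since $(1-J)\xi(z)=b\sgn z$, the coefficient of $\tau_2$ is
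\[
\E_\star(\xi+\psi/J)^2=J^{-2}\,\E_\star(z-b\sgn z)^2=1/J .
\]
Lemma~\ref{lem:weyl} now gives
\begin{equation}\label{eq:key}
\|\hat g-g\|^2+S\le\mathsf P\,(nJ)^{-\frac{2\beta}{2\beta+d}}-\mathcal D+\mathcal N,\qquad \mathcal D=\frac\gamma2\|X\|^2+\frac r4\|D\|^2 .
\end{equation}

\paragraph{Step 5: conclusion.}
Both projections preserve integrals, so $\mu_0=\int(f^\dagger-f)$ equals $\int(\check f-f)$. By \eqref{eq:small},
\[
b-\cG\le\E\mu_0\le\av b_k\le b+(C\gamma^2+o(1))r^2 .
\]
The restrictions of $\check f$ to different cells are independent. By \eqref{eq:noise}, $\mu_0$ has variance at most $C_\lambda r^2/K$. Since $|\varrho S|\le r^2\log n$, it follows that
\[
\E\big(\mu_0+\varrho S/(2b)\big)^2\le b^2+\E[\varrho S]+(C\gamma+o(1))r^2 .
\]
Put $\ell_0=\|f^\dagger-g\|^2$. By convexity, $\|(\hat f-f)^\circ\|^2\le(1-\varrho)\ell_0+\varrho\|\hat g-g\|^2$. Adding the two bounds and using \eqref{eq:key},
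\begin{equation}\label{eq:final}
\E\|\hat f-f\|^2\le b^2+\mathsf P\,(nJ)^{-\frac{2\beta}{2\beta+d}}+(C\gamma+o(1))r^2+\E[(1-\varrho)\ell_0-\varrho\mathcal D].
\end{equation}

It remains to bound the last term. Since $g\in\mathcal C$, we have $\ell_0^{1/2}\le\|\check f-f-u\|+\|u-b\|+Cr$. On cell $k$, $|u-b|\le a_k+(b_k-b)+\lambda^d\Delta_k$. So \eqref{eq:noise} and \eqref{eq:small} give $\E\ell_0^2\le C_\lambda r^4$.

Put $\Xi=r^2+\ell_0+\|M-g\|^2+\|V-D\|^2$. Then $\E\Xi\le C_\lambda r^2$, and the denominator in the definition of $\varrho$ is at most $C_\lambda(\mathcal D+\Xi)$. If $\varrho<1$ and $\Xi\le r^2\sqrt{\log n}$, it follows that $\varrho\mathcal D\ge c_\lambda r^2\log n\ge\ell_0$. The last term of \eqref{eq:final} is therefore at most
\[
\E\big[\ell_0\,\one\{\Xi>r^2\sqrt{\log n}\}\big]\le C_\lambda r^2(\log n)^{-1/4}=o(r^2).
\]
This proves the theorem. \qed

\subsection{Proof of Theorems~\ref{thm:low1} and~\ref{thm:low2}}

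Let $\varphi\ge0$ vanish on the design, and put $f_\pm=g\pm(b+\varphi)$. If the $y_i$ are independent with densities $p_\star(\cdot-g(x_i))$, the data follow the contamination model for both $f_+$ and $f_-$. For every estimator,
\begin{equation}\label{eq:two}
\tfrac12\|\hat f-f_+\|^2+\tfrac12\|\hat f-f_-\|^2=\|\hat f-g\|^2+\|b+\varphi\|^2\ge\|\hat f-g\|^2+b^2+2b\int\varphi .
\end{equation}
Take $g=\sum_l\theta_l\varphi_l$, with orthonormal $\varphi_l$ and independent $\theta_l$. Suppose $\theta_l$ has a compactly supported $C^1$ density with Fisher information $\mathcal I_l$. The van Trees inequality \citep{gill} bounds the Bayes squared error of a coordinate from below by the reciprocal of the sum of the model information and the prior information. With Bessel's inequality it gives
\begin{equation}\label{eq:vt}
\E\|\hat f-g\|^2\ge\sum_l\Big(J\sum_i\varphi_l(x_i)^2+\mathcal I_l\Big)^{-1}.
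\end{equation}

For Theorem~\ref{thm:low1}, let the $\varphi_l$ be rescaled copies of one smooth bump, one in each cell. Let $\theta_l=cn^{-1/2}U_l$, where $U_l$ has density $\cos^2(\pi t/2)$ on $[-1,1]$. Take $\varphi(x)=cn^{-\beta/d}\sin^2(\pi n^{1/d}x^{(1)})$, where $x^{(1)}$ is the first coordinate. For small $c$ and large $n$, both $f_\pm$ always lie in $\cF$. Since $J\le1$, the right side of \eqref{eq:vt} is at least $cK/n\ge cr^2$. Averaging \eqref{eq:two} proves the theorem.

For Theorem~\ref{thm:low2}, take $\varphi=0$ and the real trigonometric basis indexed by $l\in\mathbb Z^d$. Fix a small $\iota>0$, put $z_l=\mu|2\pi l|^\beta$, and keep the indices with $\iota\le z_l<1$. There are $O(K)$ of them, and for large $n$ each satisfies $\sum_i\varphi_l(x_i)^2=n$. Let
\[
\theta_l=\sigma_lU_l,\qquad \sigma_l^2=\frac{(1-\iota)(1/z_l-1)}{nJ}.
\]
Here the $U_l$ are i.i.d., with a compactly supported $C^1$ density, second moment one, and Fisher information at most $1+\iota$. A smoothly truncated and rescaled normal density has these properties.

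We have $\|g\|_\infty\le C_\iota K/\sqrt n\to0$. The quantity $\int|D^\beta g|^2=\mu^{-2}\sum_lz_l^2\theta_l^2$ is a sum of $O(K)$ independent terms, each of size $O(1/K)$. By a Riemann sum and \eqref{eq:mu}, its mean is at most $(1-\iota+o(1))L^2$. Hoeffding's inequality shows that $f_\pm\in\cF$ outside an event of probability $e^{-c_\iota K}$. We may clip any estimator to $[-B,B]$, so this event contributes $o(r^2)$ to its Bayes risk.

The right side of \eqref{eq:vt} is at least
\[
\frac{1-\iota}{1+\iota}\sum_{\iota\le z_l<1}\frac{1-z_l}{nJ}
\ \ge\ \frac{1-\iota}{1+\iota}\cdot\frac{c_d\,\mu^{-d/\beta}}{nJ}\Big(\frac\beta{\beta+d}-\iota^{d/\beta}-o(1)\Big).
\]
By \eqref{eq:mu},
\[
\frac{\beta c_d\,\mu^{-d/\beta}}{(\beta+d)nJ}=\mathsf P\,(nJ)^{-\frac{2\beta}{2\beta+d}}.
\]
Average \eqref{eq:two}, let $n\to\infty$, and then let $\iota\to0$. \qed

\end{document}
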